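# Distributed Adaptive Signal Fusion Can Cycle on Well-Posed PCA Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the distributed adaptive signal fusion (DASF) algorithm with exact local solvers rests on a continuity condition for the compressed problems solved in the nodes. This paper shows that the condition cannot be removed, even for principal component analysis (PCA). For every connected network with at least three nodes, we construct a well-posed four-output PCA problem and an initial point for which the estimated subspaces approach a periodic orbit containing no stationary point. For single-output PCA, such a run exists for some update order and pruning if and only if the network is not a star. The basic examples have six channels. In fully-connected networks with at least four nodes, there are single-output problems with bounded condition number and a uniform eigenvalue gap on which a Gaussian initialization leads to such an orbit with probability arbitrarily close to one. The covariance matrices are specially constructed, and exact statistics and arithmetic are assumed. Selecting the updating node at random restores stationarity for every PCA problem.

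## I. Introduction

The DASF algorithm [1] computes a network-wide spatial filter in a wireless sensor network by letting the nodes take turns in solving a compressed version of the filter design problem. Distributed PCA [3] is one of its principal instances. Musluoglu, Hovine and Bertrand [2] proved that DASF converges to a stationary point under three technical conditions. For PCA, they verify the first and satisfy the third through the choice of solver. The remaining one, their Condition 2, requires the solutions of the compressed problems to depend continuously on the current filter.

Condition 2 is a hypothesis on problems that the algorithm itself generates. For PCA, it can fail when two eigenvalues of a compressed problem collide. The authors of [2] note that they cannot exclude such a collision in the limit and that oscillations might result [2, Secs. IV-C and V-B], but they give no example. The non-smooth extension [4] retains a continuity hypothesis. Hovine and Bertrand [5] later replaced it by a sufficient decrease property, which holds for a regularized solver but is not guaranteed for the exact one. This leaves open whether the original algorithm needs any such hypothesis on PCA.

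The closest negative result is due to Powell [6], who showed that exact cyclic coordinate descent in three variables can circulate among non-stationary points. This is impossible with two blocks [7]. Bolte and Pauwels [8] obtained non-convergent iterates for a smooth convex function. These constructions design the objective for the purpose. In our setting, the objective must be a Rayleigh quotient, and each update also optimizes the weights of the signals received from the other nodes. We borrow Powell's idea of following a closed path of asymptotically tied subproblems.

In this paper, we show that DASF can cycle on well-posed PCA problems, and we determine the networks on which this is possible. For one output they are the networks that are not stars, given a suitable update order and pruning. For four or more outputs they are all networks with at least three nodes. In these runs the gradient stays bounded away from zero, so the failure is stronger than convergence to a saddle point. We also show that, in fully-connected networks with at least four nodes, random initialization does not protect against it. To our knowledge, these are the first examples of such cycling for DASF or for the algorithm of [3].

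Section II reviews DASF for PCA, and Section III states the main results. Section IV presents the two basic examples. Section V discusses random node selection, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** Matrices are uppercase, vectors are bold, and sets are calligraphic. A superscript $i$ is an iteration index. We write $\Pi_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$. The Ritz values and vectors of a symmetric matrix on $\mathcal V$ are the eigenvalues and eigenvectors of its compression to $\mathcal V$.

## II. Review of DASF for PCA

### A. Problem Description

Consider a connected graph $\mathcal G$ with $K\ge2$ nodes. Node $k$ observes $M_k$ channels, which span the coordinate subspace $\mathcal E_k$ of $\mathbb R^M$, where $M=\sum_kM_k$. The covariance matrix $R\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. The PCA problem with $Q$ outputs is

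$$\underset{X\in\mathbb R^{M\times Q}}{\text{maximize}}\ \ F(X)=\operatorname{tr}(X^TRX)\quad\text{subject to}\quad X^TX=I_Q.\tag{1}$$

We call it *well-posed* if $\lambda_1>\dots>\lambda_{Q+1}$. It then satisfies all the assumptions that [2] places on the global problem, as well as the constraint qualification called Condition 1a [2, Sec. IV-C]. A feasible $X$ is stationary if and only if the residual

$$Z(X)=RX-X(X^TRX)$$

vanishes. We denote the block of $Z$ at node $k$ by $Z_k$.

### B. The DASF Algorithm

The algorithm starts from a matrix $X^0$ of rank $Q$. At iteration $i$, the updating node is $q=(i\bmod K)+1$. The graph is pruned to a spanning tree that contains every edge at $q$, and deleting $q$ splits this tree into branches. For a branch $\mathcal B$, let $X_{\mathcal B}$ be $X$ with all blocks outside $\mathcal B$ set to zero. The *local space* is

$$\mathcal V_q(X)=\mathcal E_q+\sum_{\mathcal B}\operatorname{range}(X_{\mathcal B}).\tag{2}$$

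This is the range of the matrix $C_q(X)$ of [2]. The next iterate $X^{i+1}$ solves (1) with its columns restricted to $\mathcal V_q(X^i)$. Its range is therefore spanned by $Q$ leading Ritz vectors of $R$ on that space. Ties are resolved by choosing the solution closest to the current one. We only use that this rule keeps $X^i$ when $X^i$ is already optimal. As in [2], the statistics are exact.

We say that a run **cycles** if:

1. each local problem determines $\operatorname{range}(X^{i+1})$ uniquely;
2. these subspaces approach a periodic sequence;
3. no accumulation point of $(X^i)_i$ is stationary.

## III. Stationarity and Cycling

### A. Networks That Do Not Need Condition 2 for Stationarity

**Lemma 1.** *If node $q$ updates a feasible point $X^i$, then*

$$Z_q(X^{i+1})=0,\qquad F(X^{i+1})-F(X^i)\ge\frac{\|Z_q(X^i)\|_F^2}{\lambda_1}.\tag{3}$$

*Proof.* See Appendix A. ∎

By the first identity in (3), any limit of the subspaces $\operatorname{range}(X^i)$ is stationary. A run that cycles therefore cannot converge.

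**Theorem 1.** *Suppose that $K=2$, or that $Q=1$ and $\mathcal G$ is a star. Then $Z(X^i)\to0$ for every $R\succ0$, every numbering of the nodes, and every initial point.*

*Proof.* See Appendix A. ∎

### B. Networks on Which DASF Can Cycle

**Theorem 2.** *In each of the following cases, there are channel counts $M_k$, a well-posed problem (1), and an initial point for which DASF cycles.*

*(a) $\mathcal G$ contains a triangle and $Q\ge1$, for any numbering and any pruning.*

*(b) $\mathcal G$ is not a star and $Q\ge1$, for a suitable numbering and suitable shortest-path trees.*

*(c) $K\ge3$ and $Q\ge4$, for any numbering and any pruning.*

*Proof.* See Appendix D. ∎

Theorems 1 and 2 give an exact classification for $Q=1$ and for $Q\ge4$. Without Condition 2, stationarity of the accumulation points is guaranteed for all numberings and prunings precisely on stars when $Q=1$, and precisely for $K=2$ when $Q\ge4$. Stars with $K\ge3$ and $Q\in\{2,3\}$ are the only cases left undecided.

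### C. Random Initialization

Under its technical conditions, [2, Cor. 3] asserts convergence to a global optimum with high probability. Without Condition 2, even stationarity can fail with high probability over the initial point.

**Theorem 3.** *Let $\mathcal G$ be fully connected with $K\ge4$, let $Q=1$, and let $\varepsilon>0$. There are channel counts and a matrix $R$ with spectrum in $[0.7,17]$ and $\lambda_1-\lambda_2>3/4$ with the following property. If $X^0$ has independent standard Gaussian entries, then with probability at least $1-\varepsilon$ the run cycles and*

$$F(X^i)\to15<\lambda_2,\qquad\liminf_{i\to\infty}\|Z(X^i)\|>0.9.$$

*Proof.* See Appendix E. ∎

**Remark 1.** The covariance matrices in these results satisfy exact algebraic relations, and we do not claim that the cycles survive estimation noise or rounding. In Theorem 2 the initial point is tuned. In Theorem 3 the matrix is tuned, the number of channels grows as $\varepsilon\to0$, and an uncorrelated channel erases the initial point in the first iteration. The general constructions allow rank-deficient matrices $C_q(X^i)$, but the two examples below do not use this freedom.

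**Remark 2.** With a white second signal, the generalized eigenvalue and trace ratio problems of [2, Sec. IV] reduce to (1). Theorems 2 and 3 thus provide counterexamples for these problems too.

## IV. Selected Examples

Both examples have $Q=1$ and

$$R=\theta I-W^{-1/2}AW^{-1/2},\tag{4}$$

with $A$ symmetric and $W$ positive diagonal. We represent the filter, up to normalization, as $W^{1/2}\mathbf x$. Diagonal scaling commutes with (2), so each update minimizes

$$f(\mathbf x)=\frac{\mathbf x^TA\mathbf x}{\mathbf x^TW\mathbf x}$$

over the local space, and $F=\theta-f$.

### A. A Triangle

**Example 1.** Index the standard basis $\mathbf e_t$ of $\mathbb R^6$ modulo 6 and the nodes of a triangle modulo 3. Node $t$ holds the channels $t$ and $t+3$. Let $\theta=15$ and

$$A=\operatorname{circ}(2,-\sqrt3,1,0,1,-\sqrt3),\qquad W=\operatorname{diag}(\tfrac14,1,1,\tfrac14,1,1),$$

where $\operatorname{circ}$ denotes the circulant matrix with the given first row.

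In the bases $(\mathbf e_t\pm\mathbf e_{t+3})/\sqrt2$, $t=1,3,5$, the matrix $A$ splits into two blocks with diagonal entries $2$ and off-diagonal entries $a=1\mp\sqrt3$. The corresponding eigenvalues of $15I-R$ are $2-a$ and those of $\left[\begin{smallmatrix}8&2\sqrt2a\\2\sqrt2a&2+a\end{smallmatrix}\right]$. To two decimals, the spectrum of $R$ is

$$16.53,\quad15.73,\quad14.32,\quad12.27,\quad6.41,\quad0.74.$$

The six vectors $\mathbf p_t=\mathbf e_t+\sqrt3\,\mathbf e_{t-1}+\mathbf e_{t-2}$ satisfy

$$A\mathbf p_t=2\mathbf e_{t+2}.\tag{5}$$

The corresponding filters have $F=15$ and $\|Z\|\ge4/\sqrt{17}>0.97$.

### B. A Path

**Example 2.** Consider the path with nodes numbered $4,1,3,2$ from left to right. They hold the coordinates $(u_1,y_1)$, $v_1$, $v_2$ and $(u_2,y_2)$, respectively. Let $W=I$, $\theta=5$, and

$$\mathbf x^TA\mathbf x=\sum_{j=1}^2\Big[(u_j-v_j)^2+y_j^2+2y_j(2v_j-v_{3-j})\Big].\tag{6}$$

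In this order of coordinates,

$$R=\begin{bmatrix}4&0&1&0&0&0\\0&4&-2&1&0&0\\1&-2&4&0&0&1\\0&1&0&4&1&-2\\0&0&0&1&4&0\\0&0&1&-2&0&4\end{bmatrix}.$$

Splitting by the left-right symmetry gives the eigenvalues $4\pm\sqrt{10}$, $4\pm\sqrt2$, $4$ and $4$. After normalization, the vectors

$$\mathbf p_1=[1,0,1,2,2,0]^T,\qquad\mathbf p_2=[2,0,2,1,1,0]^T$$

have $F=5$ and $\|Z\|=3/\sqrt{10}$.

### C. Behavior of the Algorithm

**Proposition 1.** *Each example has an initial point from which DASF cycles. The limit orbit consists of the directions $\mathbf p_1,\dots,\mathbf p_6$ in Example 1 and $\mathbf p_1,\mathbf p_2$ in Example 2. In every iteration, $C_q(X^i)$ has full column rank and the largest local Ritz value of $R$ is simple.*

*Proof.* See Appendices B and C. ∎

Equation (5) explains the mechanism. At $\mathbf p_t$, only node $t+2$ sees a nonzero residual, but node $t+1$ updates first. For that node, $\mathbf p_t$ and $\mathbf p_{t+1}$ are almost tied, and small errors left by earlier updates favor $\mathbf p_{t+1}$. When node $t+2$ gets its turn, the residual has moved to another node.

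Over any finite horizon, this behavior is robust.

**Corollary 1.** *On the triangle with two channels per node and $Q=1$, for every $m$ there is a nonempty open set of pairs $(R,X^0)$ such that $\|Z(X^i)\|>0.9$ for $1\le i\le m$. All these matrices have spectrum in $[0.7,17]$ and $\lambda_1-\lambda_2>3/4$.*

*Proof.* Start from a sufficiently late iterate of the run in Example 1. By the last assertion of Proposition 1, the next $m$ iterates depend continuously on $(R,X^0)$, up to sign. ∎

Hence the dimension, scale, condition number and eigenvalue gap do not bound the number of iterations needed to reach a small residual. This remains true if a set of instances and initial points of measure zero is excluded.

## V. A Fix by Random Node Selection

The cycles exploit the fixed update order. Lemma 1 and the usual averaging argument for randomized coordinate descent [9] give a remedy that leaves the local solver unchanged.

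**Theorem 4.** *Suppose that the updating nodes are drawn independently and uniformly. For every connected network, pruning, $Q$, $R\succ0$ and initial point,*

$$\sum_{i\ge1}\mathbb E\,\|Z(X^i)\|_F^2\le KQ\lambda_1^2.$$

*In particular, almost surely every accumulation point is stationary.*

*Proof.* Averaging (3) over $q$ shows that the conditional expected increase of $F$ is at least $\|Z(X^i)\|_F^2/(K\lambda_1)$. Sum over $i$ and use $0\le F\le Q\lambda_1$. ∎

## VI. Conclusion

The continuity condition of [2] excludes a failure that really occurs. On a well-posed PCA problem, an eigenvalue collision that takes place only in the limit can keep DASF away from all stationary points. We have classified the networks on which this is possible for $Q=1$ and $Q\ge4$, and shown that random initialization does not always prevent it. A guarantee for all PCA problems on such networks requires a change to the algorithm, such as regularization [5] or random node selection.

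## Appendix A

*Proof of Lemma 1.* The residual of a set of Ritz vectors is orthogonal to the local space $\mathcal V\supseteq\mathcal E_q$. This gives the first identity.

For the inequality, we compare with one step of the generalized power method [10]. Put $X=X^i$, $S=X^TRX$ and $\widetilde Z=\Pi_{\mathcal V}Z(X)$, so that $\Pi_{\mathcal V}RX=XS+\widetilde Z$ and $X^T\widetilde Z=0$. Define

$$P=(S^2+\widetilde Z^T\widetilde Z)^{1/2},\qquad Y=\Pi_{\mathcal V}RXP^{-1}.$$

Then $Y$ is feasible for the local problem and $Y^TRX=P$. Convexity of $F$ gives $F(Y)-F(X)\ge2\operatorname{tr}(P-S)$. Since $S\preceq P\preceq\lambda_1I$,

$$\|Z_q(X)\|_F^2\le\|\widetilde Z\|_F^2=\operatorname{tr}\big((P-S)(P+S)\big)\le2\lambda_1\operatorname{tr}(P-S).\qquad∎$$

*Proof of Theorem 1.* For $i\ge1$, the values $F(X^i)$ increase to a limit $F_\infty$. By (3), the residual at $X^i$ vanishes at the node that has just updated and tends to zero at the node that updates next. This settles $K=2$.

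Now let $\mathcal G$ be a star and $Q=1$. For a leaf $q$, let $\beta_q\le F_\infty$ be the largest eigenvalue of its diagonal block of $R$.

If $\beta_q=F_\infty$ for some leaf, then $F$ is constant after that leaf's first update. The tie-breaking rule then keeps the iterate constant, and (3) gives $Z=0$.

Otherwise, $\beta_q<F_\infty$ for all leaves. The local space of a leaf is $\mathcal E_q+\operatorname{span}(X^i)$. By interlacing, its second Ritz value, if there is one, is at most $\beta_q$. At a leaf update we therefore have

$$F(X^{i+1})-F(X^i)\ge\big(F(X^{i+1})-\beta_q\big)\big(1-(X^{iT}X^{i+1})^2\big).$$

So leaf updates move the iterate by $o(1)$, up to sign. The $K$ iterates produced by one update of the center and the following $K-1$ leaf updates thus agree up to sign and $o(1)$. Each block $Z_k$ vanishes at one of them. Since $Z$ is odd and Lipschitz on the sphere, it is $o(1)$ at all of them. ∎

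## Appendix B

We need two lemmas. The first applies degenerate eigenvalue perturbation theory [11] to an almost tied local problem. For $b>0$, define

$$E(r)=\begin{bmatrix}2b&1+r\\1+r&2br\end{bmatrix}.$$

**Lemma 2.** *Let $C_0$ have full column rank, and let $C_0^TAC_0\succeq0$ have a two-dimensional kernel with basis matrix $N$. Write $G=N^TC_0^TWC_0N=[g_{jk}]_{j,k=0}^1$. Assume that $2bg_{01}>g_{00}+g_{11}$, and put*

$$\rho=\frac{g_{11}}{2bg_{01}-g_{11}}.$$

*On every sufficiently short closed interval $\mathcal J\subset(0,\infty)$ centered at $\rho$, there is a continuous function $\ell$, with $|\ell|\le1/4$ and $\operatorname{sign}\ell(r)=\operatorname{sign}(r-\rho)$, that has the following property. Fix $\tau>0$. Let $\delta\downarrow0$ and $W'\to W$ with $W'$ symmetric, and suppose that $r\in\mathcal J$ and*

$$C=C_0+O(\delta^{2/3}),\qquad N^TC^TACN=\tau\delta E(r)+O(\delta^{4/3}).$$

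*Then the minimum of $\mathbf x^TA\mathbf x/\mathbf x^TW'\mathbf x$ on $\operatorname{range}(C)$ is $O(\delta)$. It is eventually attained on a single line, spanned by $C_0N[\ell(r),1]^T+o(1)$. These estimates are uniform in $r$.*

*Proof.* With $\mu=2b\rho/g_{11}$, substitution gives

$$E(\rho)-\mu G=\operatorname{diag}(\chi,0),\qquad\chi=2b\,(1-\rho g_{00}/g_{11})>0.$$

For $r$ near $\rho$, the pencil $(E(r),G)$ therefore has eigenvalues $\mu_1(r)<\mu_2(r)$. The eigenvector of $\mu_1(r)$ can be written as $[\ell(r),1]^T$, with $\ell$ smooth and $\ell(\rho)=0$. Moreover, $\mu_1'(\rho)=2b/g_{11}$. Differentiating the first row of the eigenvector equation gives

$$\chi\,\ell'(\rho)=2bg_{01}/g_{11}-1=1/\rho>0,$$

which proves the assertions about $\ell$.

Complete $N$ to a basis. In this basis, $C^TAC$ has off-diagonal blocks $O(\delta^{2/3})$, and its lower diagonal block tends to some $P\succ0$. Block elimination, by a change of basis $I+O(\delta^{2/3})$, turns it into

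$$\operatorname{BlkDiag}\big(\tau\delta E(r)+O(\delta^{4/3}),\ P+o(1)\big).$$

A normalized vector with quotient at most $O(\delta)$ has second component $O(\delta^{1/2})$. Up to $o(1)$, its denominator is then the quadratic form $G$ evaluated on its first component. By the Courant–Fischer theorem, the two smallest generalized eigenvalues are $\tau\delta(\mu_j(r)+o(1))$, $j=1,2$. They are distinct. The first component of a minimizer minimizes the quotient of $(E(r),G)$ up to $o(1)$, and the uniform gap $\mu_2-\mu_1$ on $\mathcal J$ gives the claimed direction. ∎

The second lemma is the standard interval covering argument, as in [12].

**Lemma 3.** *Let $\mathcal J_1,\mathcal J_2,\dots$ be compact intervals, and let $r_1$ map a compact interval $\mathcal D_1$ continuously onto $\mathcal J_1$. For $t\ge1$, let $r_{t+1}$ be continuous on $\mathcal D_t$, and set $\mathcal D_{t+1}=\{s\in\mathcal D_t:r_{t+1}(s)\in\mathcal J_{t+1}\}$. Suppose that $r_{t+1}(s)$ lies below $\mathcal J_{t+1}$ whenever $r_t(s)$ is one endpoint of $\mathcal J_t$, and above it whenever $r_t(s)$ is the other. Then $\bigcap_t\mathcal D_t\ne\emptyset$.*

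*Proof.* Suppose that $r_t$ maps a compact interval $\mathcal I_t\subseteq\mathcal D_t$ onto $\mathcal J_t$. Then $r_{t+1}(\mathcal I_t)\supseteq\mathcal J_{t+1}$, so some compact subinterval $\mathcal I_{t+1}$ is mapped onto $\mathcal J_{t+1}$. These nested intervals have a common point. ∎

## Appendix C

*Proof of Proposition 1 for Example 1.* Step $t\ge1$ is performed by node $t$. We write the direction of its new block as $\mathbf d_t=\mathbf e_t+\delta_t\mathbf e_{t+3}$ and put $r_t=\delta_{t-1}/\delta_{t-2}$. As long as no block vanishes, the local space at step $t$ is the range of

$$C=[\mathbf e_{t-3},\ \mathbf d_{t-2},\ \mathbf d_{t-1},\ \mathbf e_t].$$

Let $C_0$ be this matrix at $\delta_{t-2}=\delta_{t-1}=0$. The entries of $C_0^TAC_0$ are $2\cos(5\pi(j-k)/6)$, so it is positive semidefinite of rank two. By (5), we may choose $N$ such that $C_0N=[\mathbf p_{t-1},\mathbf p_t]$. For $\mathbf x=CN[\ell_0,\ell_1]^T$ and bounded $r_t$, (5) also gives

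$$\mathbf x^TA\mathbf x=4\delta_{t-2}(\sqrt3\ell_0+\ell_1)\ell_0+4\delta_{t-1}(\ell_0+\sqrt3\ell_1)\ell_1+O(\delta_{t-2}^2).$$

This is the form required in Lemma 2, with $b=\sqrt3$, $\tau=2$, $\delta=\delta_{t-2}$ and $r=r_t$. The remaining data are as follows.

| $t\bmod3$ | $g_{00}$ | $g_{11}$ | $2bg_{01}$ | $\rho_t$ |
|---|---|---|---|---|
| 1 | 17/4 | 17/4 | 12 | 17/31 |
| 2 | 17/4 | 11/4 | 15/2 | 11/19 |
| 0 | 11/4 | 17/4 | 15/2 | 17/13 |

Each row satisfies $2bg_{01}>g_{00}+g_{11}$, and $\rho_1\rho_2\rho_3<1/2$. Choose the intervals $\mathcal J_t$, with period three, so short that the product of their right endpoints is also below $1/2$.

Fix a small $\delta_{-1}>0$. For $s\in\mathcal J_1$, set $\delta_0=s\delta_{-1}$ and start from $\mathbf x^0=\mathbf d_0+\sqrt3\,\mathbf d_{-1}+\mathbf e_{-2}$. If $r_j\in\mathcal J_j$ for all $j\le t$, then

$$0<\delta_j=O(2^{-j/3}\delta_{-1})\qquad(j<t).\tag{7}$$

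Lemma 2 then shows that the minimizer at step $t$ is unique up to scale. With $\ell$ the value at $r_t$ of the function given by that lemma, it is

$$\mathbf x^t=\mathbf e_t+(\sqrt3+\ell)\mathbf e_{t-1}+(1+\sqrt3\ell)\mathbf e_{t-2}+\ell\,\mathbf e_{t-3}+o(1).\tag{8}$$

The error tends to zero with $\delta_{t-2}$, so by (7) it is small uniformly in $t$. Since $|\ell|\le1/4$, the two entries at each node sum to more than $1/2$. In particular, no block vanishes.

The slope $\delta_t=\ell+o(1)$ is well defined, and it is continuous in $s$ because the Ritz value is simple. At the two endpoints of $\mathcal J_t$, it has opposite signs and is bounded away from zero. Since $\delta_{t-1}$ is positive and small, $r_{t+1}=\delta_t/\delta_{t-1}$ then lies on opposite sides of $\mathcal J_{t+1}$.

Lemma 3 provides an $s$ for which (7) holds for all $t$. Thus $\delta_t\to0$, which forces $\ell\to0$ in (8). Hence $\mathbf x^t-\mathbf p_t\to0$. ∎

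*Proof of Proposition 1 for Example 2.* We group the updates into stages $t\ge1$. Let $j=1$ for odd $t$ and $j=2$ for even $t$, and let $k=3-j$. Stage $t$ consists of the update of the node holding $v_j$, followed by that of the leaf holding $(u_k,y_k)$. At its start, we maintain

$$\frac{y_j}{u_j}=\delta_{t-1},\qquad\frac{y_k}{u_k}=\delta_{t-2},\qquad\Big|\frac{v_k}{u_k}-1\Big|\le\delta_{t-2}^{2/3}.\tag{9}$$

Again let $r_t=\delta_{t-1}/\delta_{t-2}$.

The first local space is parameterized by $(u_j,v_j,u_k)$, with the three ratios in (9) fixed. When these ratios are $0,0,1$, the form (6) reduces to $(u_j-v_j)^2$. Take $N$ with columns $[1,1,2]^T$ and $[2,2,1]^T$, so that $C_0N=[\mathbf p_j,\mathbf p_k]$. For $\mathbf x=CN[\ell_0,\ell_1]^T$,

$$\mathbf x^TA\mathbf x=6\delta_{t-2}(2\ell_0+\ell_1)\ell_0+6\delta_{t-1}(\ell_0+2\ell_1)\ell_1+O(\delta_{t-2}^{4/3}).$$

Lemma 2 applies with $b=2$, $\tau=3$, $g_{00}=g_{11}=10$, $g_{01}=8$ and $\rho=5/11$. Choose $\mathcal J\subset(0,1/2)$.

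If $r_t\in\mathcal J$ and $\delta_{t-2}>0$ is small, the new iterate is $\mathbf p_k+\ell\mathbf p_j+o(1)$, where $\ell=\ell(r_t)$, and $f=O(\delta_{t-2})$. All its $u$ and $v$ coordinates are bounded away from zero. The Ritz equation in row $v_j$ reads

$$v_j-u_j+2y_j-y_k=fv_j.$$

Hence $|v_j/u_j-1|=O(\delta_{t-2})$, which is at most $\delta_{t-1}^{2/3}$ for small $\delta_{t-2}$.

In the second update, the diagonal block of $A$ at the leaf is $I_2$, while the minimum satisfies $f<1$. By interlacing, this minimum is simple. The minimizer is not supported on the leaf alone, so it rescales all other coordinates by a common nonzero factor. The rows of the leaf give

$$(1-f)u_k=v_k,\qquad(1-f)y_k=v_j-2v_k.$$

Its new slope is therefore

$$\delta_t=\frac{y_k}{u_k}=\frac{v_j}{v_k}-2=-\frac{3\ell}{1+2\ell}+o(1).\tag{10}$$

This establishes (9) for the next stage.

Start from $[1,\,s\delta_{-1},\,1,\,2,\,2,\,2\delta_{-1}]^T$, with $s\in\mathcal J$ and $\delta_{-1}>0$ small. By (10), $\delta_t$ has opposite signs and is bounded away from zero when $r_t$ is at the two endpoints of $\mathcal J$. As before, Lemma 3 gives an $s$ with $r_t\in\mathcal J$ for all $t$. Then $\delta_t\to0$, and so $\ell\to0$. The monotone values of $f$ also tend to zero. Both iterates of stage $t$ therefore approach the direction $\mathbf p_k$. ∎

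## Appendix D

*Proof of Theorem 2.* We first observe that the number of outputs can always be increased. Add to one node an uncorrelated channel whose variance exceeds $\lambda_1$, and append its coordinate vector to $X^0$. Every local space is then the direct sum of this channel and the original local space. Well-posedness and cycling are preserved. It thus suffices to treat $Q=1$ in (a) and (b), and $Q=4$ in (c).

Each construction uses three or four *active* nodes. Every other node gets one uncoupled channel, with entries $1$ in $A$ and $W$, and a zero initial block.

**Parts (a) and (b).** Suppose that there are three nodes, each of which sees the other two in different branches. Place Example 1 on them, in their order of updating, and start from its iterate $\mathbf x^3$. Their local spaces are those of the triangle. The local space of an inactive node is the sum of its own channel and a subspace of the last active local space that contains the current iterate. Since $f<1$, such an update changes nothing. The run therefore cycles. The vertices of a triangle have the required property under any pruning, which proves (a).

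If $\mathcal G$ contains a cycle, take a shortest one. Its arcs of at most half its length are shortest paths in $\mathcal G$. Choose three nodes that divide it into such arcs. For each of these nodes, the two arcs leaving it extend to a shortest-path tree in which the other two nodes lie in different branches. The preceding argument applies.

Otherwise, $\mathcal G$ is a tree that is not a star, and so it contains a path on four nodes. Number these as in Example 2. Their local spaces are those of that example. Every inactive node sees the whole path in one branch and changes nothing. This proves (b).

**Part (c).** Consider two nodes with coordinates $(u_1,y_1)$ and $(u_2,y_2)$, and the form

$$\mathbf x^TH\mathbf x=(u_1-u_2+y_1-y_2)^2+\tfrac12(y_1-y_2)^2+\tfrac32(y_1^2+y_2^2).$$

It is symmetric in the two nodes. Its eigenvalues are $0$, $3/2$ and $(13\pm\sqrt{89})/4$.

When the first node updates and the second has slope $w$, the local space is $\mathcal L(w)=\{\mathbf x:y_2=wu_2\}$. On $\mathcal L(0)$, the Ritz values of $H$ are $0,1,4$. The first two Ritz vectors are $(u_1,y_1,u_2)=(1,0,1)$ and $(1,-1,-1)$. Differentiating the quotient at the second one shows that the middle Ritz value on $\mathcal L(w)$ is $1+w/3+O(w^2)$. The lowest is $O(w^2)$. Rows $u_1$ and $y_1$ of its Ritz equation show that the updating node acquires the slope

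$$h(w)=y_1/u_1=w/4+O(w^2).$$

Take nodes $1,2,3$ as active, with indices modulo 3. Let $W=I$ and $\theta=6$. On the active channels, let $A$ be the direct sum of three copies $\gamma_t(H-I)$, where $(\gamma_1,\gamma_2,\gamma_3)=(1,\,1.1,\,1.2)$ and copy $t$ is shared by nodes $t-1$ and $t$. Then $R\succ0$. The six negative eigenvalues of $A$ are distinct, so the problem is well-posed. Also, $A$ is nonsingular.

For small $\nu>0$, set $w_t=\nu16^{-t/3}$ for $t=-2,-1,0$, and $w_{t+3}=h(h(w_t))$. The relative errors in this recursion are summable, so $w_t=\nu16^{-t/3}(1+O(\nu))$ uniformly in $t$. Since $16^{1/3}>1.5$ and $16^{2/3}/4>1.5$, we obtain

$$\min\{w_{t-1},\,h(w_{t-2})\}>1.5\,w_t>0\qquad(t\ge0).\tag{11}$$

We claim that after the $t$-th active update, the range of the iterate is spanned by:

- in copy $t$, the two lowest Ritz vectors of node $t$ on $\mathcal L(w_t)$;
- in copy $t-1$, the lowest Ritz vector of node $t-1$ on $\mathcal L(w_{t-1})$;
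- in copy $t-2$, the lowest Ritz vector of node $t$ on $\mathcal L(h(w_{t-2}))$.

Use this description with $t=0$ to define $X^0$, and suppose that it holds at time $t$. By (2), every local space splits over the copies, whatever the pruning.

Node $t+1$ belongs to copies $t+1\equiv t-2$ and $t-1$. Its local spaces there are $\mathcal L(w_{t+1})$ and $\mathcal L(h(w_{t-1}))$. In copy $t$, its local space lies in $\mathcal L(w_t)$ and contains the two retained Ritz vectors.

Each copy thus contributes one Ritz value of $A$ near $-\gamma$, one equal to $\gamma(w/3+O(w^2))$, and possibly one near $3\gamma$. Here $\gamma$ and $w$ are the weight and the slope of that copy. The three negative values are selected. The weights differ by a factor of at most $1.2$, so (11) shows that the fourth selected value comes from copy $t+1$, with strict inequality. This proves the claim at time $t+1$.

For an inactive node, the local space in each copy contains the retained vectors and lies in the space $\mathcal L$ listed in the claim. By interlacing and (11), its update changes nothing.

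Since $w_t\to0$, the subspaces approach a periodic sequence. On each limit subspace, $A$ has the Ritz value $0$. As $A$ is nonsingular, none of them is invariant, and so none is stationary. ∎

## Appendix E

*Proof of Theorem 3.* We extend Example 1 so that the first sweep erases the initial point and then steers the iterate into the family used in Appendix C.

**Construction.** Place nodes $1,2,3$ of Example 1 at nodes $1,3,4$ of the network, and keep the notation $\mathbf x$, $A$, $W$ for their six channels. Give node 1 an additional channel $a$, and node 2 a channel $z$. Give every node $n$ further channels, collected in $\boldsymbol\xi$. Define $R$ through (4), with $\theta=15$, from the quotient

$$f=\frac{\mathbf x^TA\mathbf x+\kappa(z-\mathbf c^T\mathbf x)^2+2\kappa a^2+\|\boldsymbol\xi\|^2}{\mathbf x^TW\mathbf x+z^2+a^2+\|\boldsymbol\xi\|^2}.$$

Fix a small $\delta=\delta_{-1}>0$, and put $\kappa=1.7\delta$. Let $\mathbf d_{-1}=\mathbf e_{-1}+\delta\mathbf e_2$ and $\mathcal U=\operatorname{span}(\mathbf d_{-1},\mathbf e_0,\mathbf e_3)$. On $\mathcal U$ we have $W=I$. The compression $A_{\mathcal U}$ has smallest eigenvalue

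$$2-2\sqrt{1-\frac{\sqrt3\,\delta}{1+\delta^2}}=\sqrt3\,\delta+O(\delta^2)>\kappa.\tag{12}$$

Let $s$ range over a compact interval that contains $\mathcal J_1$ in its interior. For small $\nu>0$, set

$$\mathbf g(s)=\mathbf d_{-1}+\mathbf e_0+s\delta\,\mathbf e_3,\qquad\mathbf c=\nu(\mathbf e_1+\mathbf e_4)+\nu^2(A_{\mathcal U}-\kappa I)\mathbf g(s).$$

The block of $\mathbf c$ at node 3 is a nonzero multiple of $\mathbf d_{-1}$, because $\mathbf d_{-1}^T(A-\kappa I)\mathbf g(s)=2-\sqrt3+O(\delta)$. The parameters are fixed in the order $\delta,\nu,s,n$.

**The first sweep.** As $n\to\infty$, the component of each normalized initial block outside $\boldsymbol\xi$ tends to zero in probability. Apart from the uncoupled channel $a$, the Ritz values of $f$ in the first update then tend to $1$ or $8$. For large $n$, with probability at least $1-\varepsilon$, the first iterate is therefore exactly the coordinate vector of $a$, up to sign. On this event, the rest of the run depends neither on the initial point nor on $n$.

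Node 2 next selects the coordinate vector of $z$, with $f=\kappa$. From then on $f\le\kappa$, so the uncoupled coordinates $a$ and $\boldsymbol\xi$ stay zero.

Node 3 optimizes over $z$ and its two channels of $\mathbf x$, on which $A=2I$. The minimum is simple and satisfies $0<f<\kappa$ and $z\ne0$. The Ritz equations give

$$\kappa(z-\mathbf c^T\mathbf x)=fz,\qquad(2-f)\mathbf x=fz\,\Pi_{\mathcal E_3}\mathbf c.$$

The new block of node 3 is thus a nonzero multiple of $\mathbf d_{-1}$.

Node 4 optimizes over $z$ and $\mathbf x\in\mathcal U$. By (12), the minimum is again simple, with $0<f<\kappa$ and $z\neq0$. It satisfies

$$(A_{\mathcal U}-fI)\mathbf x=fz\nu^2(A_{\mathcal U}-\kappa I)\mathbf g(s).$$

As $\nu\to0$, we have $f\to\kappa$, so the direction of $\mathbf x$ tends to that of $\mathbf g(s)$ uniformly in $s$. Nodes 3 and 4 now hold directions $\mathbf d_{-1}$ and $\mathbf d_0$, and $r_1=\delta_0/\delta_{-1}$ is continuous in $s$ and uniformly close to $s$. For small $\nu$, it maps some compact interval $\mathcal D_1$ onto $\mathcal J_1$.

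**The later sweeps.** As in Appendix D, all further updates by nodes other than $1,3,4$ change nothing. Number the remaining updates $t=1,2,\dots$ as in Appendix C.

At $t=1$, the test vector $\mathbf x=\mathbf d_0+\sqrt3\,\mathbf d_{-1}+\mathbf e_{-2}$, $z=\mathbf c^T\mathbf x$ gives

$$f\le\tfrac{16\sqrt3}{17}\,\delta+O(\delta^2)<1.65\,\delta.$$

By monotonicity, $0<\kappa/(\kappa-f)\le34$ at this and every later update.

Suppose that $z\ne0$ before step $t$, so that $z$ is a free variable in that step. Let $f$ be its minimum. We have

$$\min_z\big[\kappa(z-\mathbf c^T\mathbf x)^2-fz^2\big]=-\frac{\kappa f}{\kappa-f}(\mathbf c^T\mathbf x)^2,$$

attained only at $z=\kappa\,\mathbf c^T\mathbf x/(\kappa-f)$. The $\mathbf x$-parts of the minimizers are therefore exactly the minimizers of $\mathbf x^TA\mathbf x/\mathbf x^TW'\mathbf x$ on the local space of Example 1, where

$$W'=W+\frac{\kappa}{\kappa-f}\,\mathbf c\mathbf c^T=W+O(\nu^2).$$

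Lemma 2 allows this perturbation uniformly. Hence, whenever $r_j\in\mathcal J_j$ for all $j\le t$, the minimum is simple and (8) holds, with an error that is uniformly small for small $\delta$ and $\nu$. The two entries of (8) at node 1 sum to more than $1/2$, so $\mathbf c^T\mathbf x\ge\nu/2-O(\nu^2)>0$. Thus $z$ remains nonzero.

The continuity and endpoint arguments of Appendix C now apply unchanged. Lemma 3 gives an $s\in\mathcal D_1$ with $r_t\in\mathcal J_t$ for all $t$, and so $\delta_t\to0$ and $f\to0$.

**The limit orbit.** Fix $t$ modulo 6. Since $f\to0$, any accumulation point has $z=\mathbf c^T\mathbf x$ and $\mathbf x^TA\mathbf x=0$, with $\mathbf x\in\operatorname{range}(C_0)$. Hence $\mathbf x\in\operatorname{span}(\mathbf p_{t-1},\mathbf p_t)$. Since $\delta_t\to0$, its entry at index $t-3$ is zero, so $\mathbf x$ is a multiple of $\mathbf p_t$. The run therefore cycles, with $F\to15$. By (5), the limiting residuals have norm at least $2/\sqrt{17/4+O(\nu^2)}>0.9$.

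Finally, as $\nu\to0$, the spectrum of $R$ tends to that of Example 1 together with $15-\kappa$, $15-2\kappa$ and $14$, independently of $n$. This gives the stated spectral bounds. ∎
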